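# The Price of Replicability in Pooled Bandit Trials: Independent Cohorts Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms in digital health trials pool data across participants in order to learn faster. Pooling makes participants dependent, so the results of a trial may fail to replicate. Zhang, Closser, Trella and Murphy asked how much regret replicability costs. We determine this cost for large reward models when treatments can affect a participant's later contexts. With $n$ participants, $T$ decision times and $d$ contexts, the optimal regret per participant is of order $R_*=\sqrt{dT/n}$. Splitting the trial into $L$ cohorts that share no data gives regret $O(\sqrt L\,R_*)$, and the algorithm's mean reward can then be estimated with mean squared error $O(1/L)$. We prove that no algorithm and no estimator improves on this trade-off by more than a constant factor. The result holds for $d$ between $n$ and $nT$, up to factors polynomial in $L$ and $\log n$, even though the reward model is stationary and correctly specified. In particular, no algorithm with rate-optimal regret is replicable in this range. For algorithms that apply one policy to all participants, however smooth, the error stays above an absolute constant throughout the range.

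## 1. Introduction

A digital health trial that deploys a bandit algorithm has two goals. It should treat its participants well, and it should show how well the intervention performs, with the algorithm counted as part of the intervention. Pooling data serves the first goal. It threatens the second, because a pooled trial is a single run of a random learning process.

Zhang, Closser, Trella and Murphy [1] showed that this threat is real. Under common algorithms, the average reward need not stabilize across replications as the number of participants $n$ grows. They also showed that smooth algorithms, such as Boltzmann sampling, restore consistency and asymptotic normality when the horizon and the model are fixed. They left open what replicability costs in regret, and whether it is compatible with optimal regret.

There is a crude way to make any algorithm replicable. One divides the participants into $L$ cohorts, runs a separate copy of the algorithm in each, and analyzes the cohorts as $L$ independent observations. This looks wasteful twice over. Each learner ignores most of the data, and a trial of $n$ people has an effective sample size of only $L$. One would expect smoothing, partial pooling or a better estimator to improve on it.

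We prove that, in the worst case over delayed effects, none of them can. Our results concern reward models with more parameters than participants. These include models that no participant could learn alone, for which pooling is indispensable.

- **All algorithms.** If an algorithm's regret is within a factor $\sqrt L$ of optimal, then in some population its trial is worth only $O(L)$ independent observations for estimating its mean reward (Theorem 4.2). The algorithm may be randomized and personalized, and may share data in any pattern. Independent cohorts attain the bound.
- **Algorithms with a common policy.** For the class of algorithms studied in [1], the trial is worth only $O(1)$ observations in the worst case, even when $L$ is large (Theorem 4.3).
- **The role of delayed effects.** If treatments do not affect later contexts, a fully pooled algorithm has optimal regret and is replicable once $n$ exceeds a polynomial in the horizon (Proposition 3.2).

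The lower bounds need no misspecification. They also allow $n$ to be far larger than any polynomial in the horizon.

### 1.1 Relationship to existing literature

Inference after pooled adaptive sampling was developed in [1, 2], with the horizon and the dimension held fixed. The survey [3] describes it as an area with little existing work. Related papers study misspecified contextual bandits [4, 5] and simulation-based inference for the mean reward of a multi-armed bandit [6]. Independent restarts are a standard way to evaluate a learning algorithm, and their cost motivates the designs in [7]. We claim no novelty for the cohort design itself.

The closest lower bound is due to Chen and Lu [8]. For a multi-armed bandit with $N$ pulls, they show that worst-case regret times the worst-case standard deviation of an arm's pull count is $\Omega(N^{3/2})$. In our units, regret $R$ per participant forces an allocation variance of order $T/(nR^2)$. Their bound does not grow with the size of the model. Ours is $dT/(nR^2)$, and it applies to every estimator of the mean reward. Section 3 adapts their argument to small models and explains why large models need a different one.

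Another line of work asks two runs with a shared random seed to make identical decisions [9–11]. As in [1], we study independent replications without a shared seed. Sensitivity to initial conditions is known for particular learning dynamics in games [12], whereas our bounds cover all algorithms.

Our proof borrows two tools. The first is the scoring method of fingerprinting codes [13, 14], together with the integration by parts used to analyze it in privacy and adaptive data analysis [15, 16]. The second is repeated random merging, as in parallel contraction algorithms [17]. The new step is to have each participant compute the scores from their own treatment history. Iterating this turns any efficient learner into a channel through which the participants coalesce into a few groups.

## 2. Problem Setting

### 2.1 Observed data and bandit algorithm

There are $n$ individuals and $T$ decision times. At time $t$, individual $i$ has a context $X_{i,t}$ in a set of size $d$, receives an action $A_{i,t}\in\{-1,+1\}$, and yields a reward $Y_{i,t}\in\{0,1\}$.

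An *algorithm* chooses the $n$ actions at time $t$ by any randomized rule based on all earlier data and the $n$ current contexts. It may depend on $n$, $d$ and $T$.

A *common-policy algorithm* forms a policy $\pi_t(a\mid x)$ from the data collected before time $t$. It then draws the actions independently from $\pi_t(\cdot\mid X_{i,t})$. These are the algorithms considered in [1].

**Example (Boltzmann sampling with importance weights).** For a group of $m$ individuals, set $\eta=\sqrt{d/(mT)}$ and

$$
\hat\ell_t(x,a)=\sum_{i:\,X_{i,t}=x}\frac{(1-Y_{i,t})\mathbf 1\{A_{i,t}=a\}}{\pi_t(a\mid x)},
\qquad
\pi_t(a\mid x)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(x,a)\Big).
\tag{1}
$$

This is the Exp3 algorithm [18], run separately in each context on the group's pooled data.

### 2.2 Environments and regret

Individuals have i.i.d. latent variables $V_i$, which the algorithm does not observe. An *environment* $P$ consists of their law, functions $F_t$, and a mean reward function $r$ with values in $[0,1]$. It generates

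$$
X_{i,t}=F_t(V_i,A_{i,1:t-1},Y_{i,1:t-1}),
\qquad
Y_{i,t}=\mathbf 1\{U_{i,t}\le r(X_{i,t},A_{i,t})\},
$$

where the $U_{i,t}$ are independent uniform variables on $[0,1]$.

This is a special case of the potential outcomes model in [1]. There is no interference between individuals, and the reward model is stationary and shared by everyone. Delayed effects act only through an individual's own later contexts.

If everyone met the same new context at every decision time, pooled data would always arrive too late to help. The following condition excludes this.

**Definition 1 (Dispersed environment).** An environment is *dispersed* if, under every algorithm, $\mathbb P(X_{i,t}=X_{i',t})\le 1/n$ for all $t$ and all $i\ne i'$. We write $\mathcal P$ for the class of dispersed environments.

The regret per individual is

$$
\operatorname{Reg}(P)=\frac1n\,\mathbb E_P\sum_{i=1}^n\sum_{t=1}^T\Big[\max_a r(X_{i,t},a)-r(X_{i,t},A_{i,t})\Big].
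$$

For $n\le d\le nT$, the minimax regret over $\mathcal P$ is of order

$$
R_*=\sqrt{dT/n}.
$$

The upper bound is Proposition 4.1 with $L=1$. The lower bound is the standard one for $d$ unrelated two-armed bandits with uniformly drawn contexts [18, 19]. We use it only to interpret the results.

### 2.3 Post-trial analyses

The estimand is the mean reward under the deployed algorithm:

$$
\theta(P)=\mathbb E_P\big[\hat\theta\big],
\qquad
\hat\theta=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^TY_{i,t}.
$$

An *estimator* $\tilde\theta$ is any function of the trial data, possibly randomized.

Following [1], we call $\hat\theta$ *replicable* along a sequence of trials if the difference between two independent replications tends to zero in probability, uniformly over $P$. Since $\hat\theta$ is bounded, this is equivalent to $\sup_P\operatorname{Var}_P(\hat\theta)\to0$. Since $\hat\theta$ is unbiased, any lower bound on mean squared error also bounds this variance.

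## 3. Two Preliminary Examples

### 3.1 A small reward model

When $d\le T/2$, every individual can visit every context. Sampling noise in one parameter then affects everyone's treatment, and a two-point argument in the style of [8] applies.

**Proposition 3.1 (Small models).** *Let $4\le d\le T/2$. Suppose an algorithm has regret at most $R\le T/64$ in every environment, dispersed or not. Then every estimator has mean squared error at least $c\min\{1,(R_*/R)^2\}$ in some such environment, where $c>0$ is an absolute constant.*

### 3.2 A large reward model without delayed effects

When $d\gg T$, each individual meets only a small fraction of the contexts. One expects estimation errors in different contexts to average out. They do so when treatments do not affect contexts.

**Proposition 3.2 (Replicability at no cost).** *Let $P\in\mathcal P$ have contexts that depend only on $V_i$, and run (1) on all $n$ individuals. Let $Z_i\in[0,1]$ be any function of $V_i$ and individual $i$'s own history, such as the individual's average reward. Then*

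$$
\operatorname{Reg}(P)\le3R_*,
\qquad
\operatorname{Var}_P\Big(\frac1n\sum_iZ_i\Big)\le\frac{8T^4}{\sqrt n}.
$$

Thus, when $n\gg T^8$, optimal regret and replicability are compatible in these environments. A lower bound in this regime has to use feedback from treatments to later contexts.

## 4. The Optimal Trade-off Between Regret and Replicability

### 4.1 Independent cohorts

**Proposition 4.1 (Cohort design).** *Let $L\le n$ be a positive integer. Divide the individuals into $L$ cohorts whose sizes differ by at most one, and run (1) independently in each. For every $P\in\mathcal P$,*

$$
\operatorname{Reg}(P)\le3\sqrt L\,R_*,
\qquad
\mathbb E_P\big(\hat\theta-\theta(P)\big)^2\le\frac1{2L}.
$$

The second inequality uses only independence and bounded rewards. It remains true when the reward model is misspecified.

### 4.2 A matching lower bound for all algorithms

The lower bounds hold in the range

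$$
n\ge C,\qquad 1\le L\le n,\qquad
C\,L^5\log^{25}n\ \le\ \frac dn\ \le\ \frac{T}{C\,L\log^4n},
\tag{2}
$$

where $C$ is a sufficiently large absolute constant. We have not optimized the exponents. For bounded $L$, this is the whole range $n\le d\le nT$, apart from logarithmic factors at its ends.

**Theorem 4.2 (Independent cohorts are optimal).** *There is an absolute constant $c>0$ with the following property. Assume (2), and let any algorithm satisfy $\sup_{P\in\mathcal P}\operatorname{Reg}(P)\le\sqrt L\,R_*$. Then every estimator $\tilde\theta$ satisfies*

$$
\sup_{P\in\mathcal P}\ \mathbb E_P\big(\tilde\theta-\theta(P)\big)^2\ \ge\ \frac cL .
$$

Now let $R\ge3R_*$, and suppose (2) holds with $L=(R/R_*)^2$. Combining the theorem with Proposition 4.1 gives

$$
\inf_{\substack{\text{algorithms with}\\ \text{worst-case regret}\le R}}\ \ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big(\tilde\theta-\theta(P)\big)^2\ \asymp\ \frac{dT}{nR^2}.
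$$

It is therefore optimal to pool within groups of about $dT/R^2$ individuals and to share nothing between groups. If $R=O(R_*)$, the worst-case variance of $\hat\theta$ is bounded away from zero, and no estimator of $\theta(P)$ is uniformly consistent.

For example, take $T\asymp n^{0.1}$ and $d\asymp n^{1.05}$. Without delayed effects, Proposition 3.2 gives optimal regret with variance $O(n^{-0.1})$. With them, optimal regret forces a variance of constant order.

### 4.3 Algorithms with a common policy

One might hope to reach the same trade-off by keeping a single pooled policy and raising its temperature. The next theorem rules this out.

**Theorem 4.3 (Common policies).** *Under the conditions of Theorem 4.2, suppose that the algorithm is a common-policy algorithm. Then every estimator satisfies*

$$
\sup_{P\in\mathcal P}\ \mathbb E_P\big(\tilde\theta-\theta(P)\big)^2\ \ge\ c,
$$

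*where $c>0$ is absolute and does not depend on $L$.*

This does not conflict with the normality theorem of [1], in which $T$ and $d$ are fixed as $n$ grows.

**Remark (The notion of regret).** Our regret compares actions at the contexts actually visited. The difficulty persists if one instead compares with the best policy, accounting for its effect on later contexts. In the hard environments, the best action has mean reward $1/2$ in every context until the final phase. That phase can be replaced by an end-of-trial health outcome. The two notions of regret then coincide in these environments, and the same proofs give both lower bounds for the mean of that outcome.

### 4.4 Why the lower bound holds

An individual who is treated well in an unfamiliar context has benefited from someone else's data. Their treatments therefore carry information about who else is in the trial.

We give each individual a latent *name*, drawn from a very large set. A hidden codebook tells the holders of each name which contexts to visit. By comparing the quality of their treatments with the codebook, a well-treated individual can establish one of two things: either many people share their name, or several specific other names are present in the trial.

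In the first case they keep their name. In the second they adopt one of the detected names, choosing only from a small eligible subset. Few names can have many holders, and few are eligible, so the number of names in use is halved.

After $O(\log n)$ halvings, only $O(L)$ names remain. Later rewards depend on the final name, so the trial reveals only $O(L)$ independent draws from their distribution. Appendix B gives the proof.

## 5. Discussion and Open Questions

Under unrestricted delayed effects, fast pooled learning and precise evaluation of the learner draw on the same resource. In the range (2), keeping cohorts separate is an optimal way to divide it. A better guarantee requires an assumption on how treatments affect later contexts. A correct reward model is not enough.

These are worst-case results. The hard dynamics are engineered and the constants are large, so the theorems do not predict the variance of any particular trial. They also concern estimands that depend on the algorithm, and do not preclude inference on the reward function.

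**Structured delayed effects.** Which restrictions, such as short memory or contraction, allow a better trade-off than independent cohorts?

**The remaining range.** Our results do not determine the trade-off for $T\ll d\ll n$, or when $L$ is too large for (2).

## Appendix A. Proofs for Section 3

Both appendices use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound

$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.
\tag{3}
$$

### A.1 Proof of Proposition 3.1

Set $d'=d-2$, $h=\lfloor T/(2d')\rfloor$ and $\Delta=8R/T\le1/8$. Everyone first visits each of $d'$ contexts $h$ times. These contexts have $r(x,a)=1/2+ag_x$ with $|g_x|\le\Delta$. The other two contexts have rewards $0$ and $1$, regardless of the action.

If $g\in\{\pm\Delta\}^{d'}$, a wrong action costs $2\Delta$. Since $d'h\ge T/4$, the expected fraction of wrong actions in the first phase is at most $1/4$. Average this over $g$. We obtain a context $x$, and signs for the other contexts, such that

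$$
\varphi(\Delta)-\varphi(-\Delta)\ge1/2,
$$

where $\varphi(g_x)$ is the expected fraction of $+1$ actions at $x$.

After the first phase, each individual selects one of their visits to $x$ uniformly. If its action was $+1$, they spend the remaining time in the context with reward $1$. Otherwise they spend it in the context with reward $0$. As $g_x$ moves from $-\Delta$ to $\Delta$, the estimand increases by at least $1/4-\Delta\ge1/8$.

Divide this interval into $K=\lceil8\Delta\sqrt{nh}\rceil$ equal pieces. The endpoints of some piece have estimands at least $1/(8K)$ apart. By (3) and the chain rule, their trial laws have KL divergence at most $5/16$. Le Cam's two-point bound gives mean squared error at least an absolute multiple of $K^{-2}$. Finally, $K^2=O(1+nR^2/(dT))$. ∎

### A.2 Proof of Proposition 3.2

The regret bound is Proposition 4.1 with $L=1$.

Attach to each individual their latent variable, their variables $U_{i,t}$, and independent uniforms used to draw their actions. These $n$ inputs are independent. The learner at context $x$ depends only on the inputs of the individuals who visit $x$. Hence resampling input $i$ changes at most $1+D+D'$ outcomes, where $D$ and $D'$ count the other individuals who share a context with the old and new versions of $i$.

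Let $P_t$ be the law of $X_{i,t}$. Dispersion gives $\|P_t\|_2^2\le1/n$. Given input $i$, the count $D$ is binomial with success probability $q\le\sum_{s,t}P_s(X_{i,t})$. Thus $q\le T^2/\sqrt n$, and $\mathbb Eq\le T^2/n$ by Cauchy–Schwarz. It follows that

$$
\mathbb ED^2\le n\,\mathbb Eq+n^2\,\mathbb Eq^2\le2T^4\sqrt n.
$$

The same holds for $D'$. The Efron–Stein inequality bounds the variance by $3(1+4T^4\sqrt n)/(2n)\le8T^4/\sqrt n$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

Consider a cohort of size $m$, and let $v_t(x)$ be the number of its members in context $x$ at time $t$. The exponential weights inequality for nonnegative losses [19] gives, for each $x$ and $a^*$,

$$
\sum_t\sum_a\pi_t(a\mid x)\hat\ell_t(x,a)-\sum_t\hat\ell_t(x,a^*)
\le\frac{\log2}{\eta}+\frac\eta2\sum_t\sum_a\pi_t(a\mid x)\hat\ell_t(x,a)^2 .
$$

Given the past and the current contexts, $\hat\ell_t(x,a)$ has mean $v_t(x)(1-r(x,a))$. The inner sum on the right has conditional mean at most $v_t(x)(v_t(x)-1)+2v_t(x)$. By dispersion, the sum of this bound over $x$ has expectation at most $3m$.

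Take $a^*$ optimal for each $x$ and sum over $x$. The cohort's total regret is at most

$$
\frac{d\log2}{\eta}+\frac32\eta mT\le3\sqrt{dmT}.
$$

Summing over cohorts, applying Cauchy–Schwarz and dividing by $n$ gives the regret bound.

The cohort averages are independent and lie in $[0,1]$. Hence $\operatorname{Var}(\hat\theta)\le\lceil n/L\rceil/(4n)\le1/(2L)$. ∎

### B.2 The hard environments

Fix an algorithm with regret at most $R=\sqrt{LdT/n}$ on $\mathcal P$. We construct a random environment from a *codebook* $\mathcal C$, drawn independently of the individuals and of the algorithm's randomness. Every realization will belong to $\mathcal P$. Probabilities below average over $\mathcal C$ unless we condition on it. In particular, the expected regret is at most $R$.

Choose large absolute constants $C_1,C_2,C_3,C_4$ in that order, and then choose $C$ in (2).

**Parameters.** Set $N_0=\lceil C_2L\rceil$. Let $J\ge0$ be the least integer with $N_02^J\ge2n$, so that $J\le\log_2n$. Let $k$ be the least integer with $2^k\ge(\log_2n)^4$. The trial begins with stages $j=J,J-1,\dots,1$, in that order. Their parameters are

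$$
N_j=N_02^{\min(j,k)},\qquad B_j=2^{\max(j-k,0)},\qquad m_j=\Big\lceil\frac{8n}{N_jB_j}\Big\rceil,
$$

$$
Q_j=\Big\lceil\frac{C_1j^2Ld}{n}\Big\rceil,\qquad h_j=\Big\lfloor\frac{T}{4j^2Q_j}\Big\rfloor,\qquad \Delta_j=\frac1{40\sqrt{h_j}},
$$

$$
p_{0,j}=\frac1{100N_j},\qquad p_{1,j}=\frac1{500j},\qquad \alpha_j=\Big(\frac{p_{0,j}}{p_{1,j}}\Big)^2 .
$$

We have $N_j\le2N_0(\log_2n)^4$. Together with (2) and the definition of $J$, this gives

$$
N_jB_j<4n,\qquad h_j\ge1,\qquad Q_j\ge C_3N_j^6\log n,\qquad \frac{10^{-4}}{N_j^2}\le\alpha_j\le\frac14 .
\tag{4}
$$

We omit the index $j$ when the stage is fixed.

**Names and blocks.** A *name* is a binary string of length $\lceil3\log_2n\rceil$. The latent variable $V_i$ contains a uniformly random initial name and all of individual $i$'s private random choices.

At stage $j$, names are divided into $B_j$ *blocks* by their first $\log_2B_j$ bits. Blocks merge as the trial proceeds. An individual will only change names within a block, so their block is always determined by their initial name.

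**Resting contexts.** There are three pools of $2n$ contexts, in which both actions have mean reward $0$, $1/2$ and $1$, respectively. To *rest* is to draw a fresh uniform context from one of these pools at each time. An individual who loses their name rests in the middle pool for the remaining stages.

**The codebook for one stage.** Each block has $4Q/p_1$ ordered *cells*. We draw the following independently across stages and blocks.

- Each cell $z$ has an independent level $p_z$, uniform on $[0,p_1]$. Given the levels, each name $\nu$ in the block has independent bits $I_{z,\nu}\sim\mathrm{Ber}(p_z)$.
- Each cell has $100m$ contexts of its own. Each such context $x$ has an independent uniform best action $f(x)\in\{\pm1\}$. Its mean rewards are $r(x,f(x))=1/2$ and $r(x,-f(x))=1/2-\Delta$.
- Each name is independently declared *eligible* with probability $1/8$.

**Contexts during the stage.** An individual with name $\nu_0$ uses the first $Q$ cells with $I_{z,\nu_0}=1$. If there are fewer than $Q$, they lose their name. Otherwise they choose a uniform context in each of these cells, and a uniform cyclic shift of the order of the cells. They then spend $h$ consecutive decision times in each chosen context.

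**Updating the name.** For each of the individual's $Q$ cells, let $W_z\in[-1,1]$ be the average of $A_{i,t}f(X_{i,t})$ over those $h$ times. Define

$$
\Psi(p)=\begin{cases}p^2/p_0^2,&0\le p\le p_0,\\[2pt](p_1^2-p^2)/(p_1^2-p_0^2),&p_0<p\le p_1,\end{cases}
\qquad
\gamma(p)=\frac{p_1^2\,\Psi(p)}{2p^2(1-p)} .
$$

Then $0\le\Psi\le1$ and $0\le\gamma\le1/\alpha$. With sums running over the individual's $Q$ cells, set

$$
\Lambda_0=\frac1{\alpha Q}\sum_zW_z\mathbf 1\{p_z\le p_0\},
\qquad
S(\nu)=\frac1Q\sum_zW_z\,\gamma(p_z)(I_{z,\nu}-p_z).
$$

The individual *lists* each name $\nu\ne\nu_0$ in the block for which $S(\nu)>1/(8N)$. If $\Lambda_0\ge1/4$, they keep their name. Otherwise they adopt the lexicographically first eligible listed name. If there is none, they lose their name.

For a fixed codebook, these rules use only $V_i$ and the individual's own actions. They therefore have the form required in Section 2.2. Lemma B.4 will specify the rest of the trial.

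### B.3 Helpful lemmas

**Lemma B.1 (Resources).** *The stages use at most $0.42\,T$ decision times and at most $d/2$ non-resting contexts. For every codebook, the contexts during the stages satisfy Definition 1.*

*Proof.* The time used is $\sum_jQ_jh_j\le\sum_jT/(4j^2)<0.42\,T$.

By (4), $m_j\le12n/(N_jB_j)$. The number of contexts used in stage $j$ is therefore

$$
B_j\cdot2000jQ_j\cdot100m_j\le5\cdot10^6\,C_1Ld\,\frac{j^3}{N_j}.
$$

Moreover,

$$
\sum_{j=1}^J\frac{j^3}{N_j}\le\frac1{N_0}\Big(\sum_{j\ge1}j^32^{-j}+J^42^{-k}\Big)\le\frac{27}{N_0}.
$$

The total is at most $d/2$ when $C_2$ is large.

Two individuals lie in the same block with probability $1/B$. Their private choices for a stage are independent of the past. Hence, at a given time, they share a non-resting context with probability at most $1/(100BmQ)\le N/(800nQ)\le1/(800n)$. They share a resting context with probability at most $1/(2n)$. ∎

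Call a named individual *well served* in a stage if at most $1/16$ of their $Qh$ actions are wrong. Call a name *present* if someone holds it at the start of the stage.

**Lemma B.2 (One stage).** *Condition on everything before stage $j$, and suppose each block has at most $N$ present names. With probability at least $1-n^{-2}$, the following hold for every named individual.*

*(a) Their name has at least $Q$ cells.*

*(b) Every name they list is present.*

*(c) If their name has fewer than $m$ holders, then $\Lambda_0<1/4$.*

*(d) If they are well served and $\Lambda_0<1/4$, they list at least $41j$ names.*

*Proof.* Fix an individual with name $\nu_0$. Let $\mathcal A$ be the set of other present names in their block.

Each exceptional event below has probability at most $2\exp(-c'Q/N^6)$ for an absolute $c'>0$. By (4), this is at most $n^{-8}$ when $C_3$ is large. There are $O(n^4)$ such events over all individuals and names, so a union bound will complete the proof.

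**Part (a).** The number of cells with $I_{z,\nu_0}=1$ is binomial with mean $2Q$. A Chernoff bound gives (a).

From now on, condition on the bits of $\nu_0$. The individual's $Q$ cells are then independent, and each level has density $2p/p_1^2$ on $[0,p_1]$. In particular, $\mathbb P(p_z\le p_0)=\alpha$.

**Part (b).** Let $\mathcal G$ be generated by the past and by the following variables for this stage: the bits of all present names, the best actions, the individuals' private choices, the variables $U_{i,t}$, and the algorithm's randomness. All data in the stage, and hence all $W_z$, are $\mathcal G$-measurable.

Suppose $\nu$ is not present. Given $\mathcal G$ and the levels, the bits $I_{z,\nu}$ are independent with means $p_z$. Thus $S(\nu)$ is an average of independent centered terms bounded by $1/\alpha$. By Hoeffding's inequality, $S(\nu)\le1/(8N)$ outside an exceptional event.

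**Part (c).** Call a cell *low* if $p_z\le p_0$. Call it *shared* if $I_{z,\nu}=1$ for some $\nu\in\mathcal A$, or if another holder of $\nu_0$ chooses the same context in it. If $\nu_0$ has fewer than $m$ holders, then

$$
\mathbb P(\text{shared}\mid\text{low})\le Np_0+\frac{m}{100m}=0.02 .
$$

These events are independent across cells. By Hoeffding's inequality, outside exceptional events there are at most $2\alpha Q$ low cells, and at most $0.05\,\alpha Q$ of them are shared.

Condition on all levels, bits and private choices in the stage. This fixes everyone's schedule of contexts. In an unshared cell, nobody else visits the individual's chosen context $x$. So $f(x)$ is still uniform given the trial data before the visit.

By (3) and the chain rule, the laws of the data during these $h$ decision times under $f(x)=+1$ and $f(x)=-1$ have KL divergence at most $8h\Delta^2$. Their total variation distance is at most $2\Delta\sqrt h=0.05$. The conditional mean of $W_z$ is therefore at most $0.05$. This remains true when we also condition on the best actions of all previously visited contexts.

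Apply Azuma's inequality to the unshared low cells, in the order of their visits. Outside an exceptional event, their total exceeds the sum of its conditional means by at most $0.05\,\alpha Q$. Consequently,

$$
\Lambda_0\le0.05+2(0.05)+0.05<1/4 .
$$

**Part (d).** Given $\mathcal G$, the levels of the individual's cells are independent. The level $p_z$ has density proportional to $p\,\lambda_z(p)$, where

$$
\lambda_z(p)=\prod_{\nu\in\mathcal A}p^{I_{z,\nu}}(1-p)^{1-I_{z,\nu}},
\qquad
\frac{\lambda_z'(p)}{\lambda_z(p)}=\sum_{\nu\in\mathcal A}\frac{I_{z,\nu}-p}{p(1-p)} .
$$

Since $\Psi$ is continuous and $\Psi(0)=\Psi(p_1)=0$, we have $\int_0^{p_1}(\Psi\lambda_z)'\,dp=0$. Multiplying by $p_1^2/2$ shows that

$$
D_z=\frac{\mathbf 1\{p_z\le p_0\}}{\alpha}-\frac{\mathbf 1\{p_z>p_0\}}{1-\alpha}+\gamma(p_z)\sum_{\nu\in\mathcal A}(I_{z,\nu}-p_z)
$$

satisfies $\mathbb E[D_z\mid\mathcal G]=0$. Also, $|D_z|\le(N+1)/\alpha$. Apply Hoeffding's inequality to $Q^{-1}\sum_zW_zD_z$, conditionally on $\mathcal G$. Outside an exceptional event,

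$$
\sum_{\nu\in\mathcal A}S(\nu)\ge\Lambda_1-\Lambda_0-\frac18,
\qquad\text{where }\ \Lambda_1=\frac1{(1-\alpha)Q}\sum_zW_z\mathbf 1\{p_z>p_0\}.
\tag{5}
$$

For a well-served individual, $\alpha\Lambda_0+(1-\alpha)\Lambda_1\ge7/8$. If $\Lambda_0<1/4$, it follows that $\Lambda_1\ge7/8$. The sum in (5) is then at least $3/8$. The unlisted names in $\mathcal A$ contribute at most $1/8$, so the listed names in $\mathcal A$ contribute at least $1/4$.

It remains to bound the contribution of one name $\nu\in\mathcal A$. Conditioning only on the past and the bits of $\nu_0$, the variables $\gamma(p_z)|I_{z,\nu}-p_z|$ are i.i.d. and bounded by $1/\alpha$. Their mean is

$$
\int_0^{p_1}\gamma(p)\,2p(1-p)\,\frac{2p}{p_1^2}\,dp=2\int_0^{p_1}\Psi(p)\,dp\le2p_1 .
$$

Since $|W_z|\le1$ and $p_1\ge1/(50N)$, Hoeffding's inequality gives $|S(\nu)|\le3p_1$ outside an exceptional event. The list therefore contains at least $1/(12p_1)\ge41j$ names. ∎

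**Lemma B.3 (Coalescence).** *There is an event $E$ of probability at least $0.9$ on which, after the stages, at least $n/2$ individuals hold names, at most $N_0$ distinct names are held, and every held name is some individual's initial name.*

*Proof.* If $J=0$, the claim is immediate. Otherwise, say that a *breakdown* occurs if any of the following happens.

1. Some stage-$j$ block contains the initial names of more than $2n/B_j$ individuals.
2. The hypothesis of Lemma B.2 holds at some stage, but its conclusion fails.
3. That hypothesis holds at stage $j$, but more than $N_j/4$ present names in some block are eligible.

The expected number of individuals in a block is $n/B_j>N_j/4$. Chernoff bounds and Lemma B.2 bound the probability of a breakdown by

$$
\frac J{n^2}+2\sum_{j=1}^JB_je^{-N_j/24}\le0.05 .
$$

Here we used $B_j=1$ for $j\le k$, and $N_j\ge N_0(\log_2n)^4$ for $j>k$.

Suppose there is no breakdown. Initially each block has at most $2n/B_J\le N_J$ names. Assume inductively that each block has at most $N_j$ present names at stage $j$.

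By Lemma B.2(c), a name that is kept has at least $m_j$ holders. A block contains at most $2n/(B_jm_j)\le N_j/4$ such names. By Lemma B.2(b), a name that is adopted is present and eligible. A block contains at most $N_j/4$ of these. So at most $N_j/2$ names remain in each block.

If $j>k$, blocks now merge in pairs and $N_{j-1}=N_j$. If $j\le k$, there is one block and $N_{j-1}=N_j/2$. In either case the induction continues. It ends with at most $N_0$ names, all of them initial names.

We now count the individuals who lose their names. Anyone who visits their $Q_j$ cells but is not well served incurs regret at least

$$
\frac{\Delta_jQ_jh_j}{16}=\frac{Q_j\sqrt{h_j}}{640}\ge\frac{\sqrt{Q_jT/8}}{640j}\ge\frac{\sqrt{C_1/8}}{640}\,R\ge100R .
$$

Regret increments are nonnegative. Hence the expected fraction of individuals to whom this ever happens is at most $0.01$.

Eligibility is independent of the lists formed in the same stage. The probability that an individual lists at least $41j$ names, none of them eligible, is at most $(7/8)^{41j}\le e^{-5j}$. These probabilities sum to less than $0.01$.

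By Lemma B.2(a) and (d), these are the only two ways to lose a name without a breakdown. By Markov's inequality, the probability that they affect more than half of the individuals is at most $0.04$. ∎

The last lemma turns coalescence into a lower bound for estimation. We state it for general *tags*, because we will apply it twice.

**Lemma B.4 (Few tags give little information).** *Suppose a codebook $\mathcal C$ specifies dispersed dynamics up to a time $t_0\le T/2$, and that the three resting pools are available. At time $t_0$, each individual holds at most one tag from a finite set, determined by the codebook, their latent variable and their history.*

*Let $N\ge1$, and let $G$ be an event determined by time $t_0$ with $\mathbb P(G)\ge3/4$. Suppose that on $G$ at least $n/2$ individuals hold tags and at most $N$ distinct tags are held. Suppose also that*

$$
\mathbb E\Big[\max_\nu\ \mathbb P(G\text{ and }\nu\text{ is held}\mid\mathcal C)\Big]\le\frac{10^{-7}}N .
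\tag{6}
$$

*Then every estimator has mean squared error at least $c/N$ for some $P\in\mathcal P$, where $c>0$ is absolute.*

*Proof.* Let $q_\nu$ be the expected fraction of individuals holding $\nu$, given $\mathcal C$. Call $\nu$ *rare* if $q_\nu\le10^{-5}/N$, and set $q=\sum_{\nu\text{ rare}}q_\nu$.

Let $G'$ be the event that $G$ holds and all held tags are rare. At most $10^5N$ tags are not rare, so (6) gives $\mathbb P(G')\ge0.74$. Since $q\ge\mathbb P(G'\mid\mathcal C)/2$, we have $\mathbb P(G'\cap\{q<1/8\})\le1/4$. Thus $G''=G'\cap\{q\ge1/8\}$ has probability at least $0.4$.

Set $\beta_0=1/(4\sqrt N)$ and draw $\beta$ uniformly from $\{\pm\beta_0\}$. Give the rare tags independent signs $\xi_\nu$ with mean $\beta$, and set $\xi_\nu=0$ for the other tags. These values become part of the environment. After time $t_0$, a holder of $\nu$ rests in the pool with mean reward $(1+\xi_\nu)/2$. An individual without a tag rests in the middle pool.

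The resulting environment belongs to $\mathcal P$. Its estimand is

$$
\theta(P)=\theta_0(\mathcal C)+\frac{T-t_0}{2T}\,\Xi,
\qquad
\Xi=\sum_\nu\xi_\nu q_\nu,
\tag{7}
$$

where $\theta_0$ does not depend on the signs. Given $\mathcal C$ and $\beta$, the variable $\Xi$ has mean $\beta q$ and variance at most $10^{-5}/N$. Chebyshev's inequality gives

$$
\mathbb P\big(|\Xi-\beta q|>\beta_0/16\big)\le0.05 .
\tag{8}
$$

Now reveal to the analyst the codebook, everything up to time $t_0$, and the signs of the held tags. The remaining trial data can be simulated from this information. By (7), an estimator $\tilde\theta$ yields an estimator $\tilde\Xi$, whose sign we use to guess the sign of $\beta$.

The codebook and the trial up to $t_0$ are independent of $\beta$. On $G''$, the analyst sees at most $N$ signs. By (3), their two possible laws have KL divergence at most $5N\beta_0^2=5/16$, and hence total variation distance less than $1/2$. So the guess is wrong with conditional probability at least $1/4$.

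It follows that $G''$ holds and the guess is wrong with probability at least $0.1$. By (8), $|\tilde\Xi-\Xi|\ge\beta_0/16$ with probability at least $0.05$. On that event, (7) gives $|\tilde\theta-\theta(P)|\ge\beta_0/64$. The mean squared error, averaged over the random environment, is therefore at least $c/N$. Some realization attains at least this average. ∎

### B.4 Main proof of Theorem 4.2

Use the construction of Section B.2, with the final names as tags. By Lemma B.1 and $6n\le d/4$, it fits within the time and context budgets.

Take $G=E$ from Lemma B.3 and $N=N_0$. On $E$, every held name is an initial name. The initial names are independent of $\mathcal C$ and uniform on at least $n^3$ strings. Hence, for every $\nu$,

$$
\mathbb P(E\text{ and }\nu\text{ is held}\mid\mathcal C)\le n^{-2}.
\tag{9}
$$

Since $N_0\le2C_2n$ and $n\ge C$, this implies (6). Lemma B.4 gives mean squared error at least $c/N_0\ge c/(2C_2L)$. ∎

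### B.5 Main proof of Theorem 4.3

We add a phase that makes every individual agree on a single tag.

**Construction.** Set

$$
T_0=\lceil C_4R\rceil,\qquad H=\lceil C_4N_0^2\rceil,\qquad \zeta=\frac1{400N_0},\qquad K=\Big\lceil\frac{C_4\log n}{\zeta^2}\Big\rceil,\qquad \rho=\frac{KH}{T_0}.
$$

Introduce $H$ *classes*, each with $M=100nK$ new contexts. Each context $x$ has an independent uniform best action $f(x)$, with mean reward $1/2$. The other action has mean reward $1/4$. Extend the codebook by these best actions, an independent uniform class $u(\nu)$ for each name, and an independent threshold $\omega$ uniform on $[1/4,1/2]$.

The phase lasts $T_0$ decision times. At each time, each individual independently *probes* with probability $\rho$, by visiting a uniform context in a uniform class. Otherwise, a holder of $\nu$ visits a uniform context in class $u(\nu)$, and an individual without a name rests in the middle pool.

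We have $KH=O(L^4\log n)$ and $Ld/n\le R\le T/\sqrt C$. Thus (2) gives $\rho\le1/2$, $HM\le d/4$ and $T_0\le0.08\,T$. Since $M\ge2n$, dispersion is preserved.

Define

$$
\hat s_{i,u}=\frac1K\sum_t\mathbf 1\{i\text{ probes class }u\text{ at time }t\}\,A_{i,t}f(X_{i,t}).
$$

Individual $i$ takes as their tag the smallest $u$ with $\hat s_{i,u}>\omega$, if one exists.

**Agreement.** Because the policy is common, all individuals are estimating the same random quantities

$$
s_u=\frac1{T_0M}\sum_t\ \sum_{x\text{ in class }u}f(x)\big[\pi_t(+1\mid x)-\pi_t(-1\mid x)\big].
$$

Call a class *occupied* if it equals $u(\nu)$ for some held name $\nu$. We establish four facts.

1. *All estimates are accurate.* The difference $\hat s_{i,u}-s_u$ is a sum of martingale differences bounded by $2/K$, with total conditional variance at most $1/K$. By Freedman's inequality, it exceeds $\zeta$ in absolute value with probability at most $2e^{-K\zeta^2/4}$. A union bound over $i$ and $u$ gives failure probability at most $0.01$.

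2. *Unoccupied classes have $s_u\le0.1$.* Such a class receives $nK$ probes in expectation. Except with probability $e^{-nK/3}$, at most $2\%$ of its contexts are visited. Given the schedule and the policies, the best actions of the unvisited contexts are independent uniform signs. By Hoeffding's inequality, their contribution exceeds $0.08$ with probability at most $e^{-0.0032M}$. The total failure probability is at most $0.01$.

3. *Some occupied class has $s_u\ge3/4$.* Suppose that $E$ holds and this fails. For each named individual, the conditional expected regrets over the phase then sum to at least $(1-\rho)\cdot\frac14\cdot\frac18\,T_0\ge T_0/64$. The average over all individuals is at least $T_0/128$. By Markov's inequality, this event has probability at most $128R/T_0\le0.01$.

4. *The threshold avoids all occupied classes.* The threshold $\omega$ is independent of $E$ and the $s_u$. On $E$ there are at most $N_0$ occupied classes. The probability that $E$ holds and $\omega$ lies within $\zeta$ of one of their values is at most $8\zeta N_0=0.02$.

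Let $G$ be the event that $E$ and all four statements hold. Then $\mathbb P(G)\ge0.85$. On $G$, every individual takes the same tag, and that tag is an occupied class.

**Unpredictability of the tag.** Let $b_\nu$ be the probability in (9). It depends only on the codebooks of the earlier stages. We have $b_\nu\le n^{-2}$ and $\sum_\nu b_\nu\le N_0$. For each class $u$,

$$
\mathbb P(G\text{ and }u\text{ is held}\mid\mathcal C)\le y_u:=\sum_{\nu:\,u(\nu)=u}b_\nu .
$$

The assignments $u(\nu)$ are independent and uniform, so

$$
\Big(\mathbb E\max_uy_u\Big)^2\le\mathbb E\sum_uy_u^2\le\frac{N_0}{n^2}+\frac{N_0^2}{H}\le10^{-14}
$$

when $C_4$ and $C$ are large. Thus (6) holds with $N=1$, and Lemma B.4 completes the proof. ∎
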